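# The Price of Removing Direct Bias from Linear Models under Demographic Parity Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tierny, Charpentier and Hu (2025) give the optimal fair predictor of a Gaussian linear model and split unfairness into direct, indirect mean and indirect structural biases. Their predictor has no coefficient on the sensitive attribute, but its slope and intercept still depend on the group. We determine how much of its explained variance survives when the attribute is not used at all, over all measurable predictors. When the group means of the score are an affine function of the group standard deviations, the worst-case fraction is exactly $\varphi(z)^2/(\Phi(z)\Phi(-z))$, where $z^2$ is the ratio of indirect mean bias to indirect structural bias. A predictor with two values attains it. For every other configuration, shrinking the biases can drive the fraction to zero. With $M$ groups and no indirect mean bias, the worst case is $2/\pi+\exp(-\pi\sqrt{8M}+O(\log M))$. For two groups, we find the worst case up to universal constants for every choice of means, variances and proportions.

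## 1 Introduction

Scores used in lending, insurance and hiring often face two demands. Their distribution should be the same in every group, which is *Demographic Parity* (DP). They should also be free of *direct* bias, so that two people with the same features receive the same prediction.

Tierny, Charpentier and Hu (2025) meet the first demand optimally in a Gaussian linear model. They also report that their correction eliminates direct bias, because it sets the sensitive coefficient to zero. However, the corrected model must still be told the group. We ask how far their result can be improved toward the second demand, and find that the answer is governed by two terms of their own decomposition.

### 1.1 Main Contributions

Let $\rho$ be the largest fraction of the optimal fair explained variance that a fair predictor can keep without the sensitive attribute.

- We identify the configurations of groups for which $\rho$ stays bounded away from zero as the biases shrink, and we give the exact worst-case value (Theorem 2 and Proposition 3). The bound persists under approximate parity.
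- Without indirect mean bias, this value is $2/\pi$. We show that it is approached root-exponentially in the number of groups, and we find the constant in the exponent (Theorem 4).
- For two groups, we give matching bounds for all parameter values (Theorem 5 and Corollary 6).

All proofs are in the appendices.

### 1.2 Related Work

When the attribute may be used, the optimal fair regressor is given by a Wasserstein barycenter (Chzhen et al. 2020; Le Gouic, Loubes and Rigollet 2020). Chzhen and Schreuder (2022), Fukuchi and Sakuma (2023) and Tierny et al. study linear models in that setting.

Without the attribute, Chzhen and Schreuder (2020) construct non-constant fair predictors for two groups. Divol and Gaucher (2024) characterize the two-group optimum through a transport problem with no explicit solution in general, and Generali Lince et al. (2026) extend this to relaxed parity. Taturyan, Chzhen and Hebiri (2024) give an algorithm for any number of groups. To our knowledge, no sharp value of the accuracy lost by dropping the attribute was known for the Gaussian linear model.

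| | Attribute unused | More than two groups | Explicit sharp accuracy |
|---|:-:|:-:|:-:|
| Tierny et al. | | ✓ | ✓ |
| Divol and Gaucher; Generali Lince et al. | ✓ | | |
| Taturyan et al. | ✓ | ✓ | |
| This paper | ✓ | ✓ | ✓ (worst case) |

Several ingredients are classical. The quantity $\varphi(z)^2/(\Phi(z)\Phi(-z))$ is the efficiency of dichotomizing a normal variable (Cohen 1983). What is new is that no fair predictor can guarantee more. For $z=0$ and a continuum of groups, this follows from Basu's (1955) theorem. For general $z$ we use Brownian motion and a square-root boundary, as studied by Breiman (1967) and Shepp (1967). Our $L^2$ projection bounds are of a kind familiar in perfect privacy (Calmon et al. 2017). Theorem 4 adapts ideas from rational approximation (Newman 1964; Ganelius 1979) and optimal quadrature (Andersson and Bojanov 1984).

### 1.3 Outline of the Paper

Section 2 sets up the problem, and Section 3 explains why linear corrections do not solve it. Section 4 gives the sharp guarantee. Section 5 studies the number of groups, and Section 6 lists numerical values.

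## 2 Problem Formulation

We use the model of Tierny et al. The attribute $S\in[M]$ has probabilities $p_s>0$, and
$$Y=\langle X,\beta^*\rangle+\gamma^*S+\beta_0^*+\zeta,\qquad X\mid S=s\sim\mathcal N(\mu^{(s)},\Sigma^{(s)}).$$
The noise $\zeta\sim\mathcal N(0,1)$ is independent of $(X,S)$.

In group $s$, the *score* $T=\langle X,\beta^*\rangle$ has mean $m_s$, standard deviation $\sigma_s>0$ and density $\varphi_s$. Put $\bar\sigma=\sum_sp_s\sigma_s$ and $Z=(T-m_S)/\sigma_S$. We write $\varphi,\Phi$ for the standard normal density and distribution function. All predictors are square integrable.

### 2.1 Measuring Unfairness

A predictor is *fair* if it is independent of $S$, and *unaware* if it is a function of $X$ alone. We write $\mathcal U_{\rm KS}(f)$ for the largest Kolmogorov–Smirnov distance between its laws in two groups. The indirect mean and indirect structural biases of Tierny et al. are
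$$\mathrm{IM}=\operatorname{Var}(m_S),\qquad \mathrm{IS}=\operatorname{Var}(\sigma_S).$$

### 2.2 Measuring the Price of Removing Direct Bias

The explained variance of $f$ is $\mathcal G(f)=\operatorname{Var}(Y)-\mathbb E(Y-f)^2$. Let $r_s(f)$ be the correlation of $f$ and $T$ in group $s$, taken as zero if $f$ is constant there. For fair $f$, we have $\operatorname{Cov}(f,Y)=\operatorname{Cov}(f,T)=\operatorname{Cov}(f,\sigma_SZ)$. Hence, if $f$ is not constant,
$$\mathcal G(f)\le\frac{\operatorname{Cov}(f,T)^2}{\operatorname{Var}(f)}=\Big(\sum_sp_s\sigma_sr_s(f)\Big)^2,\tag{1}$$
with equality after a suitable affine change of $f$.

The optimal fair predictor $f^*_{DP}=\mathbb EY+\bar\sigma Z$ has $\mathcal G(f^*_{DP})=\bar\sigma^2$. We study the *retained fraction*
$$\rho=\bar\sigma^{-2}\sup\{\mathcal G(f): f\text{ fair and unaware}\}\in[0,1].$$
By (1), it does not depend on $\gamma^*$.

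A model is *score-sufficient* if the law of $X$ given $(T,S)$ does not depend on $S$. This holds with one feature, or when the other features are independent noise. Every configuration $(p_s,m_s,\sigma_s)_s$ arises from such a model, in every dimension. Our lower bounds on $\rho$ hold for all models. Our upper bounds hold for score-sufficient ones, since otherwise the remaining features could reveal the group.

## 3 Limitations of Existing Fair Linear Models

**Group-wise corrections use the attribute.** In group $s$, $f^*_{DP}$ has slope $\bar\sigma\beta^*/\sigma_s$ and intercept $\mathbb EY-\bar\sigma m_s/\sigma_s$. These are common to all groups only if $\mathrm{IM}=\mathrm{IS}=0$.

**Unaware linear models can lose everything.** With one feature and any indirect bias, the only fair affine functions of $X$ are constants. Chzhen and Schreuder (2020, Example 2.5) observe the same in higher dimension. We therefore allow all measurable predictors.

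## 4 A Sharp Guarantee for Unaware Fair Regression

### 4.1 Aligned Groups

**Definition 1 (Alignment).** A model is *$z$-aligned* if $m_s=t_0+z\sigma_s$ for some $t_0$ and all $s$.

If such a model has $\mathrm{IS}>0$, then $z^2=\mathrm{IM}/\mathrm{IS}$. Every two-group model with $\mathrm{IS}>0$ is aligned, and every model with $\mathrm{IM}=0$ is $0$-aligned. Set
$$a=\frac{\varphi(z)}{\Phi(z)},\qquad b=\frac{\varphi(z)}{\Phi(-z)},\qquad \kappa(z)=ab.$$

**Theorem 2 (Optimality of a Single Threshold).**

**(a)** In every $z$-aligned model, the predictor
$$f_0=\mathbb EY+\bar\sigma\,\big(a\mathbf 1_{T>t_0}-b\mathbf 1_{T\le t_0}\big)$$
is fair and unaware, and $\mathcal G(f_0)=\kappa(z)\bar\sigma^2$.

**(b)** For all $z\in\mathbb R$, $\Gamma>1$ and $\eta>0$, there is $M_0$ with the following property. Take any score-sufficient $z$-aligned model with at least $M_0$ distinct values of $\sigma_s$ and with $\max_s\sigma_s\le\Gamma\min_s\sigma_s$. Then every fair unaware $f$ satisfies
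$$r_s(f)^2\le\kappa(z)+\eta\quad\text{for all }s.\tag{2}$$

**(c)** For all $z$ and $\eta>0$, there are $M_0$ and $\theta_0>0$ with the following property. In any score-sufficient $z$-aligned model with $M\ge M_0$ and $\sigma_s=1+s/M$, the bound (2) holds for every unaware $f$ with $\mathcal U_{\rm KS}(f)\le\theta_0$.

In particular, the infimum of $\rho$ over $z$-aligned models is exactly $\kappa(z)$.

### 4.2 Groups That Are Not Aligned

The guarantee $\kappa(z)$ does not depend on the size of the biases. No other configuration has a guarantee of this kind.

**Proposition 3 (Necessity of Alignment).** Suppose that $(m_s,\sigma_s)_s$ is not aligned for any $z$, and let $\bar m=\sum_sp_sm_s$. Score-sufficient models with moments $\bar m+h(m_s-\bar m)$ and $\bar\sigma+h(\sigma_s-\bar\sigma)$ satisfy $\rho=O(h^2)$ as $h\downarrow0$.

### 4.3 Interpreting the Bound

**Perspective 1: The two indirect biases act in opposite directions.** IM and IS enter the unfairness measure of Tierny et al. as a sum. Once the attribute is removed, the guarantee depends on their ratio. Structural bias alone always leaves a fraction $2/\pi$, while mean bias alone can leave almost nothing.

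**Perspective 2: Every group pays.** The bound (2) holds in each group, for any proportions, and however close the distinct $\sigma_s$ are. Let $f^*$ be the Bayes predictor. The within-group coefficient of determination satisfies $R_s^2(f)\le r_s(f)^2R_s^2(f^*)$. So the metric $GWR^2=\sum_sp_sR_s^2$ of Tierny et al. obeys
$$GWR^2(f)\le(\kappa(z)+\eta)\,GWR^2(f^*).$$

## 5 Dependence on the Number of Groups

### 5.1 Many Groups

Let $\rho_M^*$ be the infimum of $\rho$ over models with $M$ groups and $\mathrm{IM}=0$.

**Theorem 4 (Sharp Rate).** As $M\to\infty$,
$$\rho^*_M=\frac2\pi+\exp\Big(-\pi\sqrt{8M}+O(\log M)\Big).$$
Moreover, $0.636<2/\pi<\rho_M^*<0.646$ for every $M\ge2$.

The threshold can thus always be improved slightly. In the worst case, two groups already limit the improvement to less than $0.01$.

### 5.2 Two Groups

For $M=2$, define
$$\delta=\frac{m_2-m_1}{\sigma_1},\qquad\tau=\frac{\sigma_2-\sigma_1}{\sigma_1},\qquad N=\Big|\tau+\frac{p_1-p_2}{2}\,\delta^2\Big|+|\delta|^3.$$

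**Theorem 5 (Two-Group Price).** There are universal constants $c,C>0$ such that, whenever $(\delta,\tau)\ne(0,0)$,
$$c\Big(\frac{N}{|\delta|+N}\Big)^2\le\rho\le C\Big(\frac{N}{|\delta|+N}\Big)^2.$$
The lower bound holds for every model, and the upper bound for every score-sufficient model.

**Corollary 6.** Up to universal constants, the infimum of $\rho$ over $z$-aligned two-group models is $(1+z^2)^{-2}$. Over those with $p_1=p_2$, it is $(1+z^2)^{-1}$.

Here $(1+z^2)^{-1}=\mathrm{IS}/(\mathrm{IM}+\mathrm{IS})$ is the structural share of the indirect bias. Balanced groups are guaranteed a fraction of the order of this share. Unbalanced groups are guaranteed only its square.

## 6 Numerical Illustration

The following values are computed from the formula for $\kappa$.

| IM / IS | 0 | 1/4 | 1 | 4 | 9 |
|---|---|---|---|---|---|
| Guaranteed fraction | 0.637 | 0.581 | 0.439 | 0.131 | 0.015 |

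## Conclusion

The optimal fair linear predictor cannot in general be freed of direct bias without a substantial loss, even when the indirect biases are tiny. For aligned groups, the worst-case loss is an explicit function of IM/IS. For other configurations, it can be total. Our results concern population quantities, and the rate in $M$ for $z\neq0$ remains open.

## A Notations and Background

We write $\mathbb E_s,\mathbb P_s$ for conditioning on $S=s$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

**Lyapunov's theorem** (see Dvoretzky, Wald and Wolfowitz 1951). On a non-atomic probability space, let $h_1,\dots,h_k$ be integrable and $|g|\le1$. Then some $\{-1,1\}$-valued $\tilde g$ satisfies $\mathbb E[\tilde gh_i]=\mathbb E[gh_i]$ for all $i$.

**Two integrals.** With $\psi(y)=-\log|\tanh(y/2)|$,
$$|x|=\frac1{\sqrt{2\pi}}\int_0^\infty(1-e^{-vx^2/2})\,v^{-3/2}\,dv,\qquad\int_{\mathbb R}\psi=\frac{\pi^2}2.\tag{3}$$

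**Blaschke products.** By a Blaschke product of degree $n$ we mean $B(t)=\prod_{j=1}^n\frac{t-t_j}{t+t_j}$ with all $t_j>0$. It has modulus one on the imaginary axis, and $-\log|B(e^y)|=\sum_j\psi(y-\log t_j)$.

## B Proof of Theorem 2 and Proposition 3

### B.1 A Comparison Lemma

**Lemma 7.** Let $g:\mathbb R\to[0,1]$ be measurable, with $\mathbb E\,g(\sigma(z+Z))=q$ for all $\sigma>0$. Then, for all $\sigma>0$,
$$\mathbb E[Z\,g(\sigma(z+Z))]\le\min\{aq,\ b(1-q)\}.$$

*Proof.* By rescaling $g$, it suffices to treat $\sigma=1$. Let $W$ be a Brownian motion started at $m$, and put $u(m)=\mathbb E\,g(W_1)$. Then $u$ is smooth, $u(z)=q$ and $u'(z)=\mathbb E[Zg(z+Z)]$.

Let $P(m)$ be the probability that $W_v=z\sqrt{1-v}$ for some $v\in[0,1)$. Given the path up to the first such time $v$, the variable $W_1$ has the law of $\sqrt{1-v}\,(z+Z)$, by the strong Markov property. Since $g\ge0$, we get $u(m)\ge qP(m)$.

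If $m<z$, every path with $W_1>0$ meets the curve. After meeting it, a path ends positive with probability $\Phi(z)$. Thus $\Phi(m)=P(m)\Phi(z)$. Likewise $\Phi(-m)=P(m)\Phi(-z)$ for $m>z$. Hence
$$u(m)\ge q\frac{\Phi(m)}{\Phi(z)}\quad(m\le z),\qquad u(m)\ge q\frac{\Phi(-m)}{\Phi(-z)}\quad(m\ge z),$$
with equality at $m=z$. Comparing one-sided derivatives gives $-bq\le u'(z)\le aq$. The left inequality, applied to $1-g$, gives $u'(z)\le b(1-q)$. ∎

### B.2 Proof of Theorem 2

**Step 1: The threshold.** We have $T>t_0$ exactly when $Z>-z$. So $f_0=\mathbb EY+\bar\sigma V$ with $V=\mathbb E[Z\mid\mathbf 1_{Z>-z}]$. This variable is independent of $S$, and $\mathbb E[VZ]=\mathbb EV^2=ab$. Part (a) follows.

**Step 2: Level sets.** Fix $\epsilon>0$. We claim that for $M_0$ large and $\theta_0$ small, every $f$ in (b) or (c) satisfies
$$\mathbb E_s[Z\mathbf 1_{f>y}]\le\min\{aq_y,\ b(1-q_y)\}+\epsilon\tag{4}$$
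for all $s$ and $y$, where $q_y=\mathbb P_s(f>y)$.

Otherwise, take counterexamples $(f_n,y_n)$ with $M_0=n$ and $\theta_0=1/n$. Normalize so that $t_0=0$ and all $\sigma_s\in[1,\Gamma]$, with $\Gamma=2$ in case (c). By score-sufficiency, $g_n(t)=\mathbb P(f_n>y_n\mid T=t)$ is the same in all groups. Along a subsequence, $g_n\to g$ weak-$*$ in $L^\infty(\mathbb R)$ with $0\le g\le1$, and the standard deviation $\sigma^{(n)}$ of the offending group tends to some $\sigma^*$.

The functions
$$H_n(\sigma)=\int g_n(t)\,\sigma^{-1}\varphi(t/\sigma-z)\,dt$$
are holomorphic and locally uniformly bounded on $|\arg\sigma|<\pi/4$. They converge pointwise, hence locally uniformly, to the function $H$ defined in the same way from $g$. Also $H_n(\sigma_s)=\mathbb P_s(f_n>y_n)$.

In case (b), $H_n-H_n(\sigma^{(n)})$ has at least $n$ zeros in $[1,\Gamma]$, so $H$ is constant by Hurwitz's theorem. In case (c), $H_n$ varies by at most $1/n$ on a grid of mesh at most $1/n$. So $H$ is constant on $[1,2]$, and therefore everywhere.

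Lemma 7 now applies to $g$ at $\sigma^*$. The kernel $(t/\sigma-z)\sigma^{-1}\varphi(t/\sigma-z)$ is continuous in $\sigma$ with values in $L^1(dt)$. The failure of (4) therefore passes to the limit and contradicts the lemma.

**Step 3: Correlations.** Fix $s$, and normalize $f$ to have mean $0$ and variance $1$ in group $s$. Since $\mathbb E_sZ=0$,
$$r_s(f)=\int_{\mathbb R}\mathbb E_s[Z\mathbf 1_{f>y}]\,dy.$$
By the Hölder and Chebyshev inequalities, the integrand is at most $3^{1/4}|y|^{-3/2}$. For $y<0$, apply them to the complementary event. The range $|y|>y_0$ thus contributes at most $6y_0^{-1/2}$.

Let $\tilde f$ be a nondecreasing function of $Z$ with the same law as $f$ in group $s$. Then $\mathbb E[V\mathbf 1_{\tilde f>y}]=\min\{aq_y,b(1-q_y)\}\geq0$. The integral of this over $y$ is $\mathbb E[V\tilde f]\le\sqrt{ab}$. By (4),
$$r_s(f)\le\sqrt{\kappa(z)}+2y_0\epsilon+6y_0^{-1/2}.$$
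Choose $y_0$ large, then $\epsilon$ small, and apply the same bound to $-f$. This proves (2). The last assertion of the theorem follows from (1). ∎

### B.3 Proof of Proposition 3

The vector $(m_s)$ is not in the span of $(1,\dots,1)$ and $(\sigma_s)$. So there are $c_s$ with $\sum c_s=\sum c_s\sigma_s=0$ and $\sum c_sm_s=1$. Fix a group $j$. In the model with parameter $h$, Taylor expansion in $L^2(\mathbb P_j)$ gives
$$\frac{\varphi_s}{\varphi_j}(T)=1+\frac h{\bar\sigma}\big[(m_s-m_j)Z+(\sigma_s-\sigma_j)(Z^2-1)\big]+O(h^2).$$
Thus $\bar\sigma h^{-1}\sum_sc_s\varphi_s/\varphi_j=Z+O(h)$. If $f$ is fair, unaware and standardized, score-sufficiency gives $\mathbb E_j[f\varphi_s/\varphi_j]=\mathbb E_sf=0$. Hence $r_j(f)=O(h)$ uniformly in $f$, and (1) concludes. ∎

## C Proof of Theorem 4

We translate $T$ so that all $m_s=0$.

### C.1 Every Model Allows an Improvement

**Step 1: A test function.** Relabel and rescale so that group 1 maximizes $p_s\sigma_s$ and $\sigma_1=1$. Then $p_1\ge\bar\sigma/M$. Let $B$ be the Blaschke product with zeros $t_s=\sigma_s^{-2}$. For $\lambda>0$, put
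$$K(t)=-\frac{\lambda^{3/2}B(t)^2}{(t+\lambda)^2}.$$
This is the Laplace transform of the real function $k(v)=\frac1{2\pi}\int K(i\omega)e^{i\omega v}d\omega$.

A direct bound gives $|k|\le\sqrt\lambda/2$. Integration by parts, together with $\int|B'(i\omega)|\,d\omega\le2\pi M$, gives $|vk(v)|\le(2M+1)/\sqrt\lambda$. The even function $g(x)=|x|\,k(x^2/2)$ therefore satisfies
$$g^2\le2M+1,\qquad\int_{\mathbb R} g(x)e^{-tx^2/2}dx=2K(t).$$
In particular $\mathbb E_sg(T)=0$ for all $s$. By (3),
$$\mathbb E_s[|T|g(T)]=-\frac{\sqrt{t_s}}\pi\int_0^\infty K(t_s+v)\,v^{-3/2}dv\ \ge0.$$

**Step 2: Choosing $\lambda$.** Call this quantity $J(\lambda)$ when $s=1$, and let $L=\pi\sqrt{2M}$. We have $(t-1)^{-3/2}\ge t^{-3/2}$ and $\int_t^{et}\lambda^{1/2}(t+\lambda)^{-2}d\lambda\ge t^{-1/2}/5$. Hence
$$\int_1^{e^{L+1}}J(\lambda)\frac{d\lambda}\lambda\ge\frac1{5\pi}\int_0^LB(e^y)^2e^{-y}dy\ge\frac L{5\pi}\exp\Big(-\frac{\pi^2M}L-\frac L2\Big)=\frac{Le^{-L}}{5\pi}.$$
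The second inequality is Jensen's, combined with (3). So $J(\lambda)\ge e^{-L}/(10\pi)$ for some $\lambda$.

**Step 3: The predictor.** Apply Lyapunov's theorem to $g/\sqrt{2M+1}$ under the law of $|T|$. It gives an even $\{-1,1\}$-valued $\tilde g$ with $\mathbb E_s\tilde g(T)=0$ for all $s$ and
$$\Delta:=\mathbb E[|T|\tilde g(T)]\ge c\,\bar\sigma M^{-3/2}e^{-L}.$$
The pair $(\operatorname{sign}T,\tilde g(T))$ is uniform on $\{-1,1\}^2$ in every group. So $f=\operatorname{sign}(T)\,(\mathbb E|T|+\Delta\tilde g(T))$ is fair, and
$$\operatorname{Cov}(f,T)=\operatorname{Var}(f)=\tfrac2\pi\bar\sigma^2+\Delta^2.$$
By (1), $\rho\ge2/\pi+cM^{-3}e^{-\pi\sqrt{8M}}$.

### C.2 Two Lemmas on Blaschke Products

The first lemma is a weak form of an estimate of Ganelius. The second is a standard argument in optimal quadrature. We include both proofs.

**Lemma 8.** For $L\ge4$, some Blaschke product of degree $n=\lfloor(L+\log L)^2/(2\pi^2)\rfloor$ satisfies $B(\xi)^2\le CL^2e^{-L}\xi$ for all $\xi\ge1$.

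*Proof.* Let $\ell(x)=(L-x)/\pi^2$ and $I=[-\log L,L]$. Take the zeros $e^{y_j}$, where $y_j\in I$ and $\int_{-\log L}^{y_j}\ell=j$. The number of $y_j$ in any subinterval of $I$ is within one of its $\ell$-mass. The superlevel sets of $\psi_L=\min(\psi,\log L)$ are intervals, so
$$\sum_j\psi(y-y_j)\ge\int_I\psi_L(y-x)\ell(x)\,dx-\log L.$$
Replacing $\psi_L$ by $\psi$ changes the integral by $O(1)$, because $\int(\psi-\psi_L)=O(1/L)$.

By symmetry and (3), $\int_{\mathbb R}\psi(y-x)\ell(x)dx=(L-y)/2$. The part $x>L$ of this integral is negative. For $y\ge0$, the part $x<-\log L$ is $O(1)$, since $\psi(v)=O(e^{-v})$ for $v\ge1$. Thus $-\log|B(e^y)|\ge(L-y)/2-\log L-O(1)$. ∎

**Lemma 9.** Let $\mu$ be a finite positive measure with compact infinite support in $(0,\infty)$. Some Blaschke product $B$ of degree $n$ minimizes $\int B^2d\mu$. Let $F$ be bounded and continuous on $\operatorname{Re}\xi\ge0$, holomorphic inside, and zero at the zeros $t_j$ of $B$. Then
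$$\Big|\int F\,d\mu\Big|\le\sup_{\omega\in\mathbb R}|F(i\omega)|\int B^2d\mu.$$

*Proof.* Moving a zero to the nearest point of the convex hull of the support does not increase $|B|$ on the support. So a minimizer exists.

Its zeros are distinct. Indeed, splitting a double zero $t_1$ into $t_1e^{\pm h}$ produces the factor
$$\frac{t^2+t_1^2-2tt_1\cosh h}{t^2+t_1^2+2tt_1\cosh h}.$$
For $t\ne t_1$, its square has a negative derivative with respect to $\cosh h$ at $h=0$. The splitting would therefore lower the integral.

Stationarity in $t_j$ gives $\int B(t)^2\frac{2t}{t^2-t_j^2}\,d\mu(t)=0$. The function $F/B^2$ has at most simple poles at the $t_j$, with residues $c_j$. By the residue theorem,
$$Q(t):=\frac1\pi\int_{\mathbb R}\frac{F}{B^2}(i\omega)\,\frac{t\,d\omega}{t^2+\omega^2}=\frac{F(t)}{B(t)^2}-\sum_jc_j\frac{2t}{t^2-t_j^2}.$$
Hence $\int Fd\mu=\int B^2Q\,d\mu$. Finally, $|Q|\le\sup_\omega|F(i\omega)|$. ∎

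### C.3 A Model That Allows No More

**Step 1: The groups.** Let $L\ge4$ and $\alpha=1-1/L$. Let $R$ be the power of two in $[e^L,2e^L)$, and put $w(u)=\sqrt{Ru/(u+R)}$. Let $\mu$ be the image under $u\mapsto\xi=u^{1/\alpha}$ of the measure
$$\frac{\xi-1}{\xi+1}\,\frac{du}{w(u)(u-1)^{3/2}}\quad\text{on }[1,R].$$
On this interval, $w(u)\ge\sqrt{u/2}$ and $\frac{\xi-1}{\xi+1}\le\frac{2(u-1)}u$. Hence $\int\xi^\alpha d\mu=O(L)$.

The product of Lemma 8 satisfies $B^2\le(B^2)^\alpha\le CL^2e^{-L}\xi^\alpha$ for $\xi\geq1$. So the minimizer of Lemma 9, of the same degree $n$, has
$$\int B^2d\mu\le CL^3e^{-L}.\tag{5}$$
Let $t_j$ be its zeros. Take one feature, and one group of variance $2/(1+u)$ for each
$$u\in\mathcal A=\{0,1,2,4,\dots,R\}\cup\{t_1^\alpha,\dots,t_n^\alpha\}.$$
Group 1 corresponds to $u=1$.

**Step 2: What fairness imposes.** Let $f$ be fair and unaware. Then $\mathbb E_1[(\varphi_s/\varphi_1)(T)\mid f]=1$ for all $s$. For almost every value of $f$, the conditional law $\nu$ of $T$ in group 1 therefore has the property that
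$$D(u)=\int e^{(1-u)x^2/4}\,\nu(dx)-\sqrt{\frac2{1+u}}$$
vanishes on $\mathcal A$. Since $0\in\mathcal A$, the function $D$ is holomorphic for $\operatorname{Re}u>0$ and continuous up to the boundary.

Each of its two terms is bounded in modulus by its value at the largest point of $\{0,1,2,4,\dots,R\}$ not exceeding $\operatorname{Re}u$. This gives
$$|D(u)|\le\frac4{\sqrt{1+\min(\operatorname{Re}u,R)}}.\tag{6}$$

**Step 3: Quadrature.** In the sector $|\arg u|\le\alpha\pi/2$, we have $\operatorname{Re}u\ge|u|/L$ and $|w(u)|^2\le\min(|u|,R)$. So $|wD|\le4\sqrt L$ there. Since $D$ vanishes on $\mathcal A$, the function
$$F(\xi)=\frac{\xi+1}{\xi-1}\,(wD)(\xi^\alpha)$$
satisfies the hypotheses of Lemma 9. Here we use that no $t_j$ equals $1$: at that endpoint of the support, the stationarity integral in the lemma would be positive. By (5),
$$\Big|\int_1^RD(u)(u-1)^{-3/2}du\Big|=\Big|\int Fd\mu\Big|\le CL^{7/2}e^{-L}.$$
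By (6), the integral over $[R,\infty)$ is $O(1/R)$. The first formula in (3) now yields
$$\Big|\int|x|\,d\nu-\sqrt{2/\pi}\Big|=\frac1{\sqrt\pi}\Big|\int_1^\infty\frac{D(u)\,du}{(u-1)^{3/2}}\Big|\le CL^{7/2}e^{-L}.$$

**Step 4: Conclusion.** The variable $\mathbb E_1[|T|\mid f]$ has mean $\sqrt{2/\pi}$. Hence
$$r_1(f)^2\le\mathbb E_1\big(\mathbb E_1[T\mid f]\big)^2\le\mathbb E_1\big(\mathbb E_1[|T|\mid f]\big)^2\le\frac2\pi+CL^7e^{-2L}.\tag{7}$$
By (1), the same bound holds for the upper limit of $\rho$ as $p_1\to1$.

There are at most $(L+\log L)^2/(2\pi^2)+O(L)$ groups. For large $M$, this is at most $M$ when $L=\pi\sqrt{2M}-C\log M$. We duplicate groups to obtain exactly $M$. Together with C.1, this proves the rate.

### C.4 The Numerical Bound

Take one feature, $\sigma_1=1$, $\sigma_2=3/4$ and $\Lambda=(\varphi_2/\varphi_1)(T)$. In group 1,
$$\operatorname{Var}(\Lambda)=\frac{16}{3\sqrt{23}}-1,\qquad\operatorname{Cov}(|T|,\Lambda)^2=\frac1{8\pi}.$$
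For fair unaware $f$, we have $\mathbb E_1[\Lambda-1\mid f]=0$. The first two inequalities in (7) then give
$$r_1(f)^2\le\min_{\lambda\in\mathbb R}\mathbb E_1\big(|T|-\lambda(\Lambda-1)\big)^2=1-\frac{1/(8\pi)}{16/(3\sqrt{23})-1}<0.646.$$
Let $p_1\to1$, and duplicate group 2 if $M>2$. ∎

## D Proof of Theorem 5 and Corollary 6

**Step 1: Reduction to approximation.** Let $\mathcal L$ be the span of the variables $\mathbb P(S=s\mid T)$. It contains the constants. Let $d_i$ be the $L^i$ distance from $T$ to $\mathcal L$.

By the Hahn–Banach theorem, some $g$ with $|g|\le1$ has $\mathbb E_sg(T)=0$ for both groups and $\mathbb E[Tg(T)]=d_1$. By Lyapunov's theorem we may take $g$ to be $\{-1,1\}$-valued, and it is then fair. So (1) gives $\rho\bar\sigma^2\ge d_1^2$.

In a score-sufficient model, every centered fair unaware $f$ is orthogonal to $\mathcal L$. So $\rho\bar\sigma^2\le d_2^2$.

Normalize $m_1=0$ and $\sigma_1=1$, and put $h=|\delta|+|\tau|$.

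**Step 2: Close groups.** Suppose $h\le h_0$, a small universal constant. The log-likelihood ratio $\log(\varphi_2/\varphi_1)(t)$ is a constant of size $O(|\tau|+\delta^2)$ plus
$$v=A_1t+A_2t^2,\qquad A_1=\frac\delta{(1+\tau)^2},\quad A_2=\tau+O(\tau^2).$$
Let $q=\mathbb P(S=2\mid T=0)=p_2+O(|\tau|+\delta^2)$ and $k=\frac12-q$. Then $\mathcal L$ is spanned by $1$ and
$$\chi=\frac{e^v-1}{1+q(e^v-1)}=v+kv^2+\big(k^2-\tfrac1{12}\big)v^3+O(v^4e^{|v|}),$$
where the remainder is uniform in $q\in[0,1]$.

Put $E=A_2+kA_1^2$ and $N'=|E|+|A_1|^3$. Note that $A_2^2+A_1^4+|A_1E|=O(hN')$. Substituting $A_2=E-kA_1^2$ gives, in $L^2$,
$$\chi=A_1T+\chi_0,\qquad\chi_0=ET^2-\big(k^2+\tfrac1{12}\big)A_1^3T^3+O(hN').$$
All norms on cubic polynomials are equivalent, and the density of $T$ is uniformly bounded below on $[-1,1]$. For $h_0$ small, it follows that
$$\|\chi_0\|_2\le CN',\qquad\|c_0+c_1T+c_2\chi_0\|_1\ge c\,(|c_1|+|c_2|N')$$
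for all real $c_0,c_1,c_2$. Hence
$$d_1\asymp d_2\asymp\min_{\lambda\in\mathbb R}\big(|1-\lambda A_1|+|\lambda|N'\big)\asymp\frac{N'}{|A_1|+N'}.$$
Finally, $E=\tau+\frac{p_1-p_2}2\delta^2+O(\tau^2+\delta^4)$, and $\tau^2+\delta^4=O(hN)$. So $N'\asymp N$. Since $|A_1|\asymp|\delta|$ and $\bar\sigma\asymp1$, the theorem holds in this case.

**Step 3: Separated groups.** Suppose $h>h_0$. Either $|\delta|\ge h_0/2$, and then $N\ge h_0^2|\delta|/4$, or $|\delta|<h_0/2$, and then $N\ge h_0/4$. In both cases $N/(|\delta|+N)\ge c$. As $\rho\le1$, it remains to show that $d_1\ge c\bar\sigma$.

We have $d_1=\min_{c_1,c_2}\|g_1+g_2\|_{L^1(dt)}$, where $g_s(t)=p_s(t-c_s)\varphi_s(t)$. Also $\|g_s\|_1\ge\sqrt{2/\pi}\,p_s\sigma_s$. So it suffices to prove
$$\|g_1+g_2\|_1\ge c\,(\|g_1\|_1+\|g_2\|_1).$$

If this fails, we can rescale a sequence of counterexamples so that $\|g_1\|_1=1$ and $\|g_1+g_2\|_1\to0$. Along a subsequence, $g_1$, and hence $-g_2$, converges in $L^1$ to $\varphi$ times a nonzero affine function. Each $g_2$ is $\varphi_2$ times an affine function of $(t-m_2)/\sigma_2$ with bounded coefficients.

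If $(m_2,\log\sigma_2)$ is unbounded, then $g_2\to0$ locally in measure along a subsequence, which is a contradiction. If it is bounded, a further limit shows that the ratio of two distinct Gaussian densities is a rational function, which is impossible. ∎

**Proof of Corollary 6.** For $|z|\le1$, use Theorem 2(a) and $\rho\le1$. For $|z|>1$, groups with identical score laws have $\rho=1$, and otherwise
$$\frac N{|\delta|}=\Big|\frac1z+\frac{p_1-p_2}2\delta\Big|+\delta^2.$$
This is at least $1/(2|z|)$ if $|\delta|\le1/|z|$, and at least $z^{-2}$ otherwise. It equals $16z^{-2}$ for $p_1=1/4$, $\delta=4/z$ and $\tau=4/z^2$. When $p_1=p_2$, its infimum is $1/|z|$. Theorem 5 gives both claims. ∎
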